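# A Complexity Trichotomy for Weighted Completion Time Plus Compression Cost with Fixed Processing Time Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single machine scheduling with controllable processing times to minimize the total weighted completion time plus the total weighted compression. The processing time ranges $[l,u]$ come from a fixed finite set $R$ of intervals with integer ends $0\le l<u$, and we classify all such sets. The problem is polynomially solvable if $R$ has one element or all its lower bounds are zero. For every other $R$ it is NP-hard. It is strongly NP-hard if two of the ratios $u/l$ with $l>0$ are multiplicatively independent. Otherwise it is solvable in quasi-polynomial time for polynomially bounded data. In particular, the ranges $[1,2]$ and $[1,3]$ already exclude a fully polynomial time approximation scheme (FPTAS) unless P = NP.

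## 1. Problems TWC and TWC(R)

A single machine processes $n$ jobs without preemption, starting at time zero. Job $j$ has positive integer parameters $w_j$ and $v_j$ and a *range* $[l_j,u_j]$ with non-negative integer ends. Problem TWC asks for a job sequence and processing times $p_j\in[l_j,u_j]$ such that

$$\sum_{j=1}^n w_jC_j+\sum_{j=1}^n v_j(u_j-p_j)\to\min ,$$

where $C_j$ denotes the time at which job $j$ completes.

The problem is due to Vickson [17], who solved the case of equal weights as an assignment problem [18]. Its NP-hardness in the ordinary sense was proved by Wan, Yen and Li [19], by Hoogeveen and Woeginger [9], and by Janiak, Kovalyov, Kubiak and Werner [10]; see also the survey [13]. Paper [10] treats the case of zero lower bounds. It identifies this case with minimizing a half-product [1] and gives a FPTAS, followed by further schemes in [6, 11]. It also solves this case in $O(n\sum u_j)$ time, which is polynomial for bounded processing times.

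Recently, Chen, van der Gaast and Zhang [4] proved strong NP-hardness for a model with tails and an unrestricted number of modes per job. For two modes, the situation that arises in problem TWC, they record only NP-hardness. Heeger, Hermelin and Shabtay [8] study a convex compression model. We know of no earlier hardness result for problem TWC with bounded processing times.

We ask for which bounded ranges the problem stays easy once the lower bounds may be positive. Fix a finite non-empty set $R$ of ranges $[l,u]$ with integers $0\le l<u$, and let $U$ be the largest upper bound in $R$. Call job $j$ *rigid* if $l_j=u_j$.

**Problem TWC(R):** problem TWC in which the range of every non-rigid job belongs to $R$.

Our algorithms allow arbitrary rigid jobs, and our hardness proofs use none. A range is *positive* if $l>0$, and its *ratio* is then $u/l$. Ratios $r_1$ and $r_2$ are *independent* if $r_1^a\ne r_2^b$ for all positive integers $a,b$. Put $W=\max w_j/\min w_j$. Constants may depend on $R$.

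**Theorem 1**

(a) If $|R|=1$, or $R$ has no positive range, then TWC(R) is solvable in $O(n^3)$ time.

(b) If $|R|\ge2$, $R$ has a positive range, and no two ratios are independent, then TWC(R) is NP-hard. It is solvable in time $n^{O(1+\log W)}$ times a polynomial in the input length. Hence it is not strongly NP-hard unless every problem in NP has a quasi-polynomial algorithm.

(c) If two ratios are independent, then TWC(R) is strongly NP-hard, even if $W$ is bounded by a constant. Hence it has no FPTAS unless P = NP.

The restrictions $u_j\le1$, $u_j\le2$ and $u_j\le3$ fall under (a), (b) and (c), respectively. The set $\{[1,2],[1,4]\}$ falls under (b), whereas $\{[1,2],[1,3]\}$ falls under (c). We do not decide whether the problems in (b) have pseudo-polynomial algorithms.

We begin with a quadratic formulation whose ingredients are standard. For a fixed sequence the objective is linear in $p$, so we may assume $p_j\in\{l_j,u_j\}$ [17]. Write $p_j=l_j+(u_j-l_j)x_j$ with $x_j\in\{0,1\}$. By Smith's rule [15], the least total weighted completion time for given $p$ is

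$$\sum_j w_jp_j+\sum_{i<j}\min\{p_iw_j,\;p_jw_i\}. \tag{1}$$

Let $c_j\ge0$ be the increase of (1) when, starting from $x=0$, only $x_j$ is changed to 1. For $\xi>0$ put

$$\phi_j(\xi)=u_j\,\mathbf 1[u_j\xi<w_j]-l_j\,\mathbf 1[l_j\xi<w_j].$$

**Lemma 1** Problem TWC is the problem of minimizing

$$TWC(x)=\sum_{i<j}q_{ij}x_ix_j-\sum_j h_jx_j+D,$$

where $D$ is a constant, $h_j=v_j(u_j-l_j)-c_j$, and

$$q_{ij}=\text{length of }\,[l_iw_j,u_iw_j]\cap[l_jw_i,u_jw_i]=\int_0^\infty\phi_i\phi_j\,d\xi .$$

**Proof.** Expanding (1) in the variables $x_j$ gives the stated $h_j$ and

$$q_{ij}=\min\{u_iw_j,u_jw_i\}-\min\{u_iw_j,l_jw_i\}-\min\{l_iw_j,u_jw_i\}+\min\{l_iw_j,l_jw_i\}. \tag{2}$$

This is the length of the intersection. The integral form follows from

$$\min\{pw_j,p'w_i\}=\int_0^\infty pp'\,\mathbf 1[p\xi<w_i]\,\mathbf 1[p'\xi<w_j]\,d\xi .\qquad\square$$

The integral expresses the known convexity of weighted completion time; compare Skutella [14].

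## 2. Exact algorithms for problem TWC(R)

The variables of rigid jobs have zero coefficients in $TWC(x)$. We compute all coefficients in $O(n^2)$ time and then omit these variables.

If $R$ has no positive range, number the jobs by non-decreasing $u_j/w_j$. Then $q_{ij}=u_iw_j$ for $i<j$. Variables with $h_j<0$ can be set to zero, and what remains is a half-product plus a constant. The dynamic program described in [10] minimizes it in $O(n^2U)$ time. The next theorem completes part (a) of Theorem 1.

**Theorem 2** If all non-rigid jobs have the same range $[l,u]$, then problem TWC is solvable in $O(n^3)$ time, even if $l$ and $u$ are part of the input.

**Proof.** Consider auxiliary jobs with unit weights and ranges $[lw_j,uw_j]$. By Lemma 1 they have the same coefficients $q_{ij}$ as the given jobs. Hence $TWC(x)$ equals their least total completion time plus a computable function $d_0+\sum d_jx_j$.

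Vickson's method [18] now applies. Placing auxiliary job $j$ in the $k$th position from the end costs $\min\{klw_j,\;kuw_j+d_j\}$, and it remains to solve an assignment problem. $\square$

Now suppose that $R$ has a positive range and no two ratios are independent. The vectors of prime exponents of the ratios are then proportional, so all ratios are integer powers of one rational $r>1$. Write

$$w_j/u_j=r^{k_j}s_j,\qquad k_j\in\mathbb Z,\quad 1\le s_j<r,$$

and number the jobs so that $s_1\le\dots\le s_n$. The *class* $\tau_j$ of job $j$ consists of its range and the number $k_j$. There are $\kappa\le|R|(2+\log_rW)$ classes.

Let $i<j$. Each non-zero minimum in (2) has the form $pp'\min\{r^as_i,r^bs_j\}$, where $p,p'$ and the integers $a,b$ are determined by the two classes. It equals $pp'r^as_i$ if $a\le b$, and $pp'r^bs_j$ otherwise. Consequently,

$$q_{ij}=\alpha(\tau_i,\tau_j)s_i+\beta(\tau_i,\tau_j)s_j$$

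with coefficients $\alpha,\beta$ that depend only on the classes.

Let $N^j_\tau$ count the jobs $i\le j$ of class $\tau$ with $x_i=1$. Let $e_j$ be the unit vector of class $\tau_j$. Then $TWC(x)=D+\sum_jx_j\,t_j(N^j,N^n)$, where

$$t_j(N,N')=s_j\sum_\tau\Big(\beta(\tau,\tau_j)(N-e_j)_\tau+\alpha(\tau_j,\tau)(N'-N)_\tau\Big)-h_j .$$

**Algorithm DP**

*Step 1.* **(Initialization)** Set $F_0(0)=D$ and $F_0(N)=\infty$ for $N\neq0$. Perform Step 2 for every $N'\in\{0,\dots,n\}^\kappa$.

*Step 2.* **(Recursion)** For $j=1,\dots,n$ and $0\le N\le N'$, compute

$$F_j(N)=\min\{F_{j-1}(N),\;F_{j-1}(N-e_j)+t_j(N,N')\},$$

where vectors with a negative component have value $\infty$. Record $F_n(N')$.

*Step 3.* **(Optimal solution)** Take the least recorded value and recover $x$ by backtracking.

**Theorem 3** If $R$ has a positive range and no two ratios are independent, then Algorithm DP solves TWC(R) in time $n^{O(1+\log W)}$ times a polynomial in the input length.

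**Proof.** By induction, $F_j(N)$ is the least value of $D+\sum_{i\le j}x_it_i(N^i,N')$ subject to $N^j=N$. Thus $F_n(N')$ is the minimum of $TWC(x)$ subject to $N^n=N'$. At most $n(n+1)^{2\kappa}$ values are computed. $\square$

## 3. Lattices generated by two ranges

The hardness proofs store independent binary choices as closest vectors of a lattice. This section constructs the lattice.

We use vectors $z=(z_\theta)$ of finite support, indexed by positive rationals $\theta$ called *levels*. The inner product is

$$\langle z,z'\rangle=\sum_\theta\theta\, z_\theta z'_\theta .$$

Let $\mathbf 1_\theta$ denote a unit coordinate vector. An *arc* of range $[l,u]$, weight $\omega>0$ and sign $\sigma=\pm1$ is the vector

$$\sigma\,(u\mathbf 1_{\omega/u}-l\mathbf 1_{\omega/l}),$$

with the second term omitted if $l=0$. The levels in its support are its *ends*. At each end $\theta$ of an arc $g$ we have $\theta|g_\theta|=\omega$.

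Let $m$ and $T$ be positive integers, and set

$$Q=2U^4,\qquad M=T+Q,\qquad L=32QM,\qquad K=(m+1)L .$$

Take distinct ranges $[l_1,u_1]$ and $[l_2,u_2]$ in $R$ with $l_1>0$, and denote their ratios, where defined, by $r_1$ and $r_2$. A *track* consists of:

- distinct levels $\theta_0,\dots,\theta_K\ge1$;
- arcs $g_1,\dots,g_K$, where $g_k$ is positive at $\theta_{k-1}$ and negative at $\theta_k$;
- further arcs $f_1,\dots,f_{K-2}$, called *spurs*, where $f_k$ is positive at $\theta_k$.

We use two tracks.

**The geometric track** is defined for every such pair of ranges. If $l_2>0$, name the ranges so that either $r_2<r_1$, or $r_2=r_1$ and $u_2<u_1$. Put $\theta_k=r_1^k$. All arcs $g_k$ have the first range. The spur $f_k$ has the second range, weight $u_2\theta_k$ and sign $+1$.

**The bounded track** is defined if $r_1$ and $r_2$ are independent. Put $\theta_0=1$ and

$$\theta_{k+1}=r_1\theta_k\ \text{ if }\theta_k<r_2,\qquad \theta_{k+1}=\theta_k/r_2\ \text{ otherwise}.$$

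These two kinds of step are arcs of the first and second range, respectively. The spur $f_k$ is the arc of the step *not* taken from $\theta_k$. All $\theta_k$ lie in $[1,r_1r_2)$, so $\|g_k\|^2\le Q$. The levels are distinct by independence, since $\theta_k=r_1^ar_2^{-b}$ with $a+b=k$.

On both tracks, the $g_k$ are linearly independent, and $g_k\perp g_{k'}$ for $|k-k'|\ge2$. The spur $f_k$ is orthogonal to $g_{k'}$ unless $k'\in\{k,k+1,k+2\}$; its possible ends are listed in the proof of Lemma 2. The numbers

$$J_k=-\langle g_k,g_{k+1}\rangle,\qquad a_k=-\langle f_k,g_k\rangle,\qquad a'_k=\langle f_k,g_{k+1}\rangle$$

are at least 1. On the geometric track, $a_k=\theta_ku_2l_1$ and $a'_k\ge\theta_ku_2u_1$, so

$$a'_k-a_k\ge1. \tag{3}$$

Let $\mathcal L$ be the lattice of vectors $z=\sum N_kg_k$ with integer *coefficients* $N_k$. We put $N_0=N_{K+1}=0$. Every non-zero $z\in\mathcal L$ has $\|z\|^2\ge1$.

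**Lemma 2** On either track, if $\sum n_kf_k\in\mathcal L$ with all $n_k\in\{-1,0,1\}$, then all $n_k$ are zero.

**Proof.** On the bounded track, the second end of $f_k$ is $r_1^ar_2^{-b}$ with $a+b=k+1$, and it differs from $\theta_{k+1}$. By independence, no other arc of the track has this end. Hence $n_k=0$.

On the geometric track there are three cases.

- If $l_2>0$ and $r_2<r_1$, the second end of $f_k$ lies strictly between $\theta_k$ and $\theta_{k+1}$, and the same argument applies.
- If $l_2>0$ and $r_2=r_1$, then $f_k=(u_2/u_1)g_{k+1}$. The number $n_ku_2/u_1$ must be an integer, so $n_k=0$.
- If $l_2=0$, apply the functional $z\mapsto\sum\theta z_\theta$, which vanishes on $\mathcal L$. It gives $\sum n_kr_1^k=0$. By the rational root theorem, a non-zero polynomial with coefficients in $\{-1,0,1\}$ has no rational root greater than 1. $\square$

We next define pairwise orthogonal vectors $b_1,\dots,b_m\in\mathcal L$, with $b_i$ located near index $iL$. For $S\subseteq\{1,\dots,m\}$ we write

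$$b_S=\sum_{i\in S}b_i,\qquad \rho_S(z)=\langle z,z-b_S\rangle .$$

By orthogonality, $\rho_S$ vanishes at every vector $\sum_{i\in S}X_ib_i$ with $X_i\in\{0,1\}$. We need to know that it is non-negative, and where else it vanishes.

On the geometric track, put $b_i=g_{iL}$.

**Lemma 3** On the geometric track, every $z\in\mathcal L$ has $\rho_S(z)=0$ or $\rho_S(z)\ge1$. If $\rho_S(z)=0$, then:

- $N_{iL}-N_{iL\pm1}\in\{0,1\}$ for $i\in S$;
- $N_k=N_{k+1}$ whenever neither $k$ nor $k+1$ belongs to $\{iL:i\in S\}$.

**Proof.** We have $J_k=l_1u_1\theta_k$, and we use this formula also for $k=0$ and $k=K$. Since $u_1\theta_{k-1}=l_1\theta_k$, we have $\|g_k\|^2=J_{k-1}+J_k$. Therefore

$$\rho_S(z)=\sum_{k=0}^KJ_k\,d_k(d_k-d'_k),$$

where $d_k=N_{k+1}-N_k$, and $d'_k\in\{-1,0,1\}$ is the corresponding difference for $b_S$. The integer $d_k(d_k-d'_k)$ is non-negative, and it vanishes only for $d_k\in\{0,d'_k\}$. $\square$

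Thus a long stretch of coefficients on the geometric track can sometimes be shifted at no cost. The next lemma shows that a long stretch is expensive on the bounded track.

**Lemma 4** On the bounded track, every $z\in\mathcal L$ satisfies $\max|N_k|\le\|z\|^2$, and it has at most $2\|z\|^2\max|N_k|$ non-zero coefficients.

**Proof.** Let $\omega_k\ge1$ be the weight of $g_k$, and put $\omega_0=\omega_{K+1}=1$. Then

$$\theta_kz_{\theta_k}=\omega_{k+1}N_{k+1}-\omega_kN_k .$$

The numbers $z_{\theta_k}$ are integers and $\theta_k\ge1$. Hence the sequence $(\omega_kN_k)$, which starts at zero, has total variation at most $\|z\|^2$ and changes its value at most $\|z\|^2$ times. The first claim follows.

Consider a stretch on which this sequence is a non-zero constant. There the $N_k$ have a common sign, and $N_k$ determines $\omega_k$. A weight and a range determine the ends of an arc, so each weight occurs at most twice among $g_1,\dots,g_K$. The stretch therefore has at most $2\max|N_k|$ indices. $\square$

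On the bounded track, let $b_i$ be a shortest vector of $\mathcal L$ with $N_{iL}\ne0$. Replacing coefficients by their absolute values does not increase the norm, so we take them non-negative.

A *block* of a lattice vector is its part on a maximal run of consecutive non-zero coefficients. Different blocks are orthogonal, so $b_i$ has only one block. Since $\|b_i\|^2\le\|g_{iL}\|^2\le Q$, Lemma 4 shows that this block has at most $2Q^2$ indices and coefficients at most $Q$. Thus $b_i$ is found among a constant number of candidates. The $b_i$ are pairwise orthogonal because $L\ge32Q^2$.

**Lemma 5** On the bounded track, let $z\in\mathcal L$ have all $|N_k|\le M$. Then either $\rho_S(z)\ge1/2$, or $z=\sum_{i\in S}X_ib_i$ with $X_i\in\{0,1\}$.

**Proof.** The function $\rho_S$ is additive over blocks, so let $z$ be a single block. Let $\nu$ be the number of $i\in S$ with $\langle z,b_i\rangle\ne0$. If $\nu=0$, then $\rho_S(z)=\|z\|^2\ge1$.

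Let $\nu=1$, let $b_i$ be the vector in question, and suppose $z\ne b_i$. Both $z$ and $b_i-z$ are non-zero. One of them has a non-zero coefficient at $iL$, so it is at least as long as $b_i$. Hence

$$2\rho_S(z)=\|z\|^2+\|b_i-z\|^2-\|b_i\|^2\ge1 .$$

(In lattice terminology, $b_i$ is a Voronoi-relevant vector; see [5].)

Let $\nu\ge2$. The block comes within distance $2Q^2$ of $\nu$ different multiples of $L$, so it has at least $(\nu-1)L-4Q^2\ge\nu L/4$ indices. By Lemma 4, $\|z\|^2\ge\nu L/(8M)=4\nu Q$. The sum of the $\nu$ vectors $b_i$ in question has squared norm at most $\nu Q$, and so norm at most $\|z\|/2$. The Cauchy–Schwarz inequality gives $\rho_S(z)\ge\|z\|^2/2\ge1/2$. $\square$

## 4. NP-hardness of problem TWC(R)

We first show that it suffices to prove hardness of a least squares problem with rational data. Take $n$ jobs with ranges in $R$, positive rational weights $w_j$ and signs $\sigma_j=\pm1$. Let $G$ be a rational affine function with $|G|\le1$ on $\{0,1\}^n$. For $y\in\{0,1\}^n$ put

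$$P(\xi)=\sum_j\sigma_jy_j\phi_j(\xi),\qquad \Psi(y)=\int_0^\infty P(\xi)^2d\xi+G(y).$$

**Lemma 6** Given these data and a rational $\delta\in(0,1]$, one can construct in polynomial time an instance of TWC(R) and an increasing affine map that takes its optimal value to within $\delta/4$ of $\min\Psi$. The numbers in the instance are bounded by a polynomial in $n$, $1/\delta$ and $\max w_j$. The instance has $W\le(1+\max w_j)/\min w_j$.

**Proof.** Put $x_j=y_j$ if $\sigma_j=1$, and $x_j=1-y_j$ otherwise. By the integral formula for $q_{ij}$,

$$\Psi=2\sum_{i<j}q_{ij}x_ix_j-\sum_j\gamma_jx_j+\gamma_0$$

with computable rationals $\gamma_j$ that are polynomially bounded in $n$ and $\max w_j$.

Let $\mu=\lceil12Un^2/\delta\rceil$, $w'_j=\lceil\mu w_j\rceil$ and $\gamma'_j=\lceil\mu\gamma_j\rceil$. By (2), the coefficients for the weights $w'_j$ satisfy $|q'_{ij}-\mu q_{ij}|\le2U$. Therefore

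$$\Psi'=2\sum_{i<j}q'_{ij}x_ix_j-\sum_j\gamma'_jx_j$$

differs from $\mu(\Psi-\gamma_0)$ by at most $3Un^2\le\mu\delta/4$. Since $q'_{ij}\ge0$, deleting the jobs with $\gamma'_j\le0$ does not change $\min\Psi'$.

Let $\Lambda$ be the product of the lengths of the ranges in $R$. Give the remaining jobs the weights $2\Lambda w'_j$. Their numbers $c_j$ are then multiples of $\Lambda$, so $v_j=(c_j+\Lambda\gamma'_j)/(u_j-l_j)$ is a positive integer. By Lemma 1, $TWC(x)=D+\Lambda\Psi'(x)$. $\square$

We reduce from the maximum independent set problem in planar graphs, which is NP-hard [7]. Vertices will be stored in the vectors $b_i$. Each edge will be a chain of pairwise interactions, in the spirit of reductions for spin glasses [3].

**The layout.** Let $H$ be a planar graph with $m$ vertices, $T$ edges and no isolated vertex. A visibility representation of $H$ can be found in polynomial time [12, 16]. In it, the vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other horizontal segment.

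After a slight extension and perturbation of the segments, the vertices have distinct heights and the edges have distinct abscissae. Number the vertices by height and the edges from left to right. Let $S_t$ be the set of vertices having incident edges $t'$ and $t''$ with $t'\le t\le t''$. Then:

(V) If edge $t$ is $\{i,j\}$ with $i<j$, then $S_t$ contains $i$ and $j$ and no vertex between them.

Fix one of the two tracks, and abbreviate $\rho_{S_t}$ to $\rho_t$.

**The jobs.** We use an auxiliary parameter $s\in[0,\eta]$, which is unrelated to time on the machine. Its interval is divided into consecutive *stages* $t=1,\dots,T$. Stage $t$ has five consecutive periods: a *rest* of length $\lambda$, three *phases* of length $\varepsilon_t$ each, and a second rest of length $\lambda$. The lengths are chosen below.

Let $g$ be an arc of weight $\omega$ and sign $\sigma$. A *pulse* of $g$ over $[s,s']$ is a pair of jobs with the range of $g$:

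- the *opening* job, located at $s$, has weight $\omega(1-s)$ and sign $\sigma$;
- the *closing* job, located at $s'$, has weight $\omega(1-s')$ and sign $-\sigma$.

Given the 0-1 variables of all jobs, define the *state* $z(s)$ as follows. It is zero for $s<0$. An opening job with variable $y$ adds $yg$ at its location, and a closing job with variable $y'$ subtracts $y'g$ at its location. The state is constant inside each period, and we denote its value after all jobs by $z_{\rm end}$.

For each vertex $i$, write $b_i=\sum_kb_{ik}g_k$ and create $b_{ik}$ pulses of $g_k$. They extend over the union of the stages $t$ with $i\in S_t$. Let $X_i$ be the opening variable of one fixed pulse of $g_{iL}$ among them.

For each edge $t=\{i,j\}$ with $i<j$, let $\alpha$ be the last index of the block of $b_i$, and let $\beta$ be the first index of the block of $b_j$. Put $k=iL+L/2+t$. Then $\alpha+1<k<\beta-3$, and different edges have different $k$. Create the following pulses in stage $t$, one for each arc listed.

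| Arcs | Extent of the pulse | Opening variables |
|---|---|---|
| $g_{\alpha+1},\dots,g_k$ | phase 1 | $Y_{\alpha+1},\dots,Y_k$ |
| $f_k$ | phases 1 and 2 | $A$ |
| $g_{k+1}$ | phases 2 and 3 | $Y_{k+1}$ |
| $g_{k+2},\dots,g_{\beta-1}$ | phase 3 | $Y_{k+2},\dots,Y_{\beta-1}$ |

Put $Y_\alpha=X_i$ and $Y_\beta=X_j$. Let $B$ be the opening variable minus the closing variable of this pulse of $g_k$. We suppress the dependence of these symbols on $t$.

In total, each of $g_1,\dots,g_K$ has at most $M$ pulses, and each spur has at most one. The number $n$ of jobs is polynomial in the size of $H$.

**The linear part.** Define the *nominal states* of stage $t$ by

$$z^0=\sum_{h\in S_t}X_hb_h,\qquad z^1=z^0+\sum_{e=\alpha+1}^{k}Y_eg_e+Af_k,$$

$$z^2=z^0+Af_k+Y_{k+1}g_{k+1},\qquad z^3=z^0+\sum_{e=k+1}^{\beta-1}Y_eg_e .$$

Let $J'_\alpha=-\langle b_i,g_{\alpha+1}\rangle$, $J'_{\beta-1}=-\langle g_{\beta-1},b_j\rangle$, and $J'_e=J_e$ for $\alpha<e<\beta-1$. All these numbers are at least 1. Put

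$$\Pi_t=2\sum_{e=\alpha}^{k-1}J'_eY_e(1-Y_{e+1})+2a_kY_k(1-A)+2a'_kAY_{k+1}+2\sum_{e=k+1}^{\beta-1}J'_eY_{e+1}(1-Y_e).$$

Then $\Pi_t=0$ or $\Pi_t\ge2$. The value is zero exactly when

$$X_i\le Y_{\alpha+1}\le\dots\le Y_k\le A,\qquad AY_{k+1}=0,\qquad Y_{k+1}\ge\dots\ge Y_{\beta-1}\ge X_j .$$

In particular, $\Pi_t=0$ implies $X_iX_j=0$.

By the inner products in Section 3, products of distinct variables have the same coefficients in $\Pi_t$ and in $\rho_t(z^1)+\rho_t(z^2)+\rho_t(z^3)$. Hence

$$G_t=\Pi_t-\sum_{d=1}^3\rho_t(z^d)+(2J_k-1)B$$

is affine on 0-1 vectors. Its last term will prevent the shifts that Lemma 3 allows. With $\hat z^d$ denoting the actual state in phase $d$, put

$$E_t=G_t+\sum_{d=1}^3\rho_t(\hat z^d).$$

Finally, define the affine function

$$G=-\sum_t\int_{\text{stage }t}\langle z(s),b_{S_t}\rangle\,ds+\sum_t\varepsilon_tG_t-\delta\sum_iX_i .$$

**The lengths.** Let $\Theta$ be the largest end of an arc of the track, including the spurs. Let $\Delta\le1$ be the least distance between distinct members of the set consisting of 0 and all these ends. Put $\Gamma=100n^3U^2\Theta$.

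Every actual or nominal state, and every $b_S$, is a sum of at most $n$ arcs, each of squared norm at most $2U^2\Theta$. It follows that $|\langle z(s),b_{S_t}\rangle|$, $|G_t|$ and $|E_t|$ never exceed $\Gamma$. Also $m\le\Gamma$. Set

$$Z=\lceil20T\Gamma/\Delta\rceil,\qquad\lambda=\frac1Z,\qquad \varepsilon_t=\begin{cases}Z^{-2}&\text{on the bounded track,}\\ Z^{-1-t}&\text{on the geometric track,}\end{cases}\qquad\delta=\frac{\varepsilon_T}{Z}.$$

Then $\eta\le3T/Z$, and therefore

$$\Theta\eta<\Delta/2,\qquad |G|\le\Gamma\eta+T\Gamma/Z^2+m\delta\le5T\Gamma/Z\le\Delta/4 . \tag{4}$$

**Lemma 7** For either track, $\min\Psi=-\delta I^*$, where $I^*$ is the largest size of an independent set of $H$.

**Proof.** By the choice of the job weights, for all but finitely many $\xi>0$,

$$P(\xi)=\sum_\theta z_\theta(1-\xi/\theta).$$

The term for $\theta$ is zero for $\xi>\theta$, and it equals $(z_{\rm end})_\theta$ for $\xi<\theta(1-\eta)$. By (4), the windows $[\theta(1-\eta),\theta]$ are separated from each other and from zero by more than $\Delta/2$.

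Suppose $z_{\rm end}\ne0$, and take the largest level in its support. On the gap just below the window of this level, $P$ is a non-zero integer. Hence $\Psi\ge\Delta/2-\Delta/4>0$.

Suppose $z_{\rm end}=0$. The terms of $P$ then have disjoint supports, so $\int P^2d\xi=\int_0^\eta\|z(s)\|^2ds$. Writing $z_t^-$ and $z_t^+$ for the states in the two rests of stage $t$, we obtain

$$\Psi=\lambda\sum_t\big(\rho_t(z_t^-)+\rho_t(z_t^+)\big)+\sum_t\varepsilon_tE_t-\delta\sum_iX_i . \tag{5}$$

Let $X$ be the indicator vector of an independent set. Give all opening variables of vertex $i$ the value $X_i$. For each edge $\{i,j\}$, put $A=X_i$, $Y_e=X_i$ for $e\le k$, and $Y_e=X_j$ for $e>k$. Let every closing variable equal its opening variable. Then $z_{\rm end}=0$, all states are nominal, and all $E_t$ vanish. So (5) equals $-\delta\sum X_i$, and $\min\Psi\le-\delta I^*$.

Conversely, take any $y$ with $\Psi(y)\le0$. Then $z_{\rm end}=0$. By Lemma 2, the two variables of each spur pulse are equal. Thus the state in every rest lies in $\mathcal L$ and has coefficients of absolute value at most $M$. By Lemmas 3 and 5, each $\rho_t(z_t^\pm)$ is zero or at least $1/2$. A non-zero value would give

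$$\Psi\ge\frac1{2Z}-\frac{T\Gamma}{Z^2}-m\delta>0 .$$

So all these values vanish. It remains to show that $E_t=\Pi_t=0$ for every $t$. Indeed, $X$ then describes an independent set, and (5) gives $\Psi=-\delta\sum X_i\ge-\delta I^*$.

We use the following observation. If $z_t^-=z_t^+=z^0$, then the two variables of every pulse of edge $t$ are equal. In this case $B=0$, the three phases have their nominal states, and $E_t=\Pi_t$.

*The bounded track.* By Lemma 5, each $z_t^\pm$ is a sum of some of the vectors $b_h$ with $h\in S_t$. Fix a vertex $h$. The coefficient of $g_{hL}$ is zero just before the pulses of $h$ open, and it is $0$ or $b_{h,hL}$ just afterwards. So all $b_{h,hL}$ opening variables involved equal $X_h$. By (V), this coefficient does not change again while $h\in S_t$.

Hence $z_t^-=z_t^+=z^0$ and $E_t=\Pi_t\ge0$ in every stage. If some $\Pi_t$ were non-zero, (5) would give $\Psi\ge2\varepsilon_T-m\delta>0$.

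*The geometric track.* Call stage $t$ *regular* if $z_t^-=z^0$. Stage 1 is regular. We claim that if stage $t$ is regular, then either $E_t\ge1$, or $E_t=\Pi_t=0$ and the next stage, if there is one, is regular.

Here $\alpha=iL$ and $\beta=jL$. The state $z_t^+$ can differ from $z^0$ only in the coefficients with indices strictly between $\alpha$ and $\beta$. By (V) and Lemma 3, all these coefficients equal $B$, and

$$X_i-B,\;X_j-B\in\{0,1\}.$$

Let $B=0$. Then $z_t^+=z^0$, so $E_t=\Pi_t$, which is zero or at least 2. In passing to stage $t+1$, only the coefficients of $g_{hL}$ for entering or leaving vertices $h$ can change. An entering vertex gets the coefficient $X_h$. For a leaving vertex, Lemma 3 makes the coefficient equal to that of $g_{hL+1}$, which is zero. So stage $t+1$ is regular.

Let $B=\pm1$. Then all of $Y_\alpha,\dots,Y_\beta$ equal $Y=(1+B)/2$, and

$$\Pi_t=2Y\big(a_k(1-A)+a'_kA\big).$$

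Put $\bar g=g_{\alpha+1}+\dots+g_k$. The actual states are $\hat z^1=z^1$ and $\hat z^d=z^d+B\bar g$ for $d=2,3$. For these two phases,

$$\rho_t(\hat z^d)-\rho_t(z^d)=\|\bar g\|^2+B\langle\bar g,\,2z^d-b_{S_t}\rangle .$$

We have $\|\bar g\|^2=J_\alpha+J_k$. For $d=3$, the inner product is $-J_\alpha B-J_k(1+B)$. For $d=2$, it has the additional term $-2a_kA$. The two differences therefore sum to $-2J_kB-2a_kAB$, and

$$E_t=2Y\big(a_k(1-A)+a'_kA\big)-2a_kAB-B .$$

For $B=-1$, this is $2a_kA+1\ge1$. For $B=1$, it is $2a_k(1-A)+2(a'_k-a_k)A-1$, which is at least 1 by (3). The claim is proved.

If $t$ were the first stage with $E_t\ne0$, it would be regular, and (5) would give

$$\Psi\ge\varepsilon_t\,(1-T\Gamma/Z-m/Z)>0 .$$

Hence $E_t=\Pi_t=0$ for all $t$. $\square$

To bound the numbers on the bounded track, we need the following case of the Baker–Feldman bound for linear forms in logarithms [2, Theorem 3.1]. If $r_1,r_2>1$ are independent rationals, there is a constant $c$ such that

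$$|a\ln r_1+b\ln r_2|\ge K^{-c} \tag{6}$$

for all $K\ge2$ and all integer pairs $(a,b)\ne(0,0)$ with $|a|,|b|\le K$.

**Theorem 4** If $|R|\ge2$ and $R$ has a positive range, then TWC(R) is NP-hard. If $R$ has two independent ratios, then TWC(R) is strongly NP-hard, even for $W\le2(U^3+1)$.

**Proof.** For the first statement, use the geometric track. All numbers in the construction have binary length polynomial in the size of $H$. By Lemmas 6 and 7, the question whether $I^*$ is at least a given integer becomes a threshold question for an instance of TWC(R).

For the second statement, use the bounded track. All ends of its arcs lie in $[1/U,U^3]$. The quotient of two distinct ends is $r_1^ar_2^b$ with $(a,b)\ne(0,0)$ and $|a|,|b|\le K$. By (6), $\Delta\ge K^{-c}/U$. Thus $\Gamma$, $Z$ and $1/\delta=Z^3$ are polynomially bounded in the size of $H$.

The arc weights lie in $[1,U^3]$ and $\eta<1/2$, so the job weights lie in $[1/2,U^3]$. Lemma 6 now gives an instance with polynomially bounded integers and $W\le2(U^3+1)$. $\square$

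Theorems 3 and 4 give parts (b) and (c) of Theorem 1. In case (b), instances with polynomially bounded numbers are solved in $n^{O(\log n)}$ time. In case (c), the hard instances have polynomially bounded integer optimal values, which a FPTAS would determine exactly in polynomial time. Therefore, unless P = NP, neither the FPTAS nor the pseudo-polynomial algorithms of [10] extend to positive lower bounds, even if every job has range $[1,2]$ or $[1,3]$.

## References

[1] T. Badics and E. Boros, Minimization of half-products, Mathematics of Operations Research 23 (1998), 649–660.

[2] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[3] F. Barahona, On the computational complexity of Ising spin glass models, Journal of Physics A 15 (1982), 3241–3253.

[4] B. Chen, J.P. van der Gaast and X. Zhang, Scheduling jobs with multiple operational modes and tail times, arXiv:2609.16001 (2026).

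[5] J.H. Conway and N.J.A. Sloane, Sphere Packings, Lattices and Groups, 3rd ed., Springer, 1999.

[6] E. Erel and J.B. Ghosh, FPTAS for half-products minimization with scheduling applications, Discrete Applied Mathematics 156 (2008), 3046–3056.

[7] M.R. Garey, D.S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976), 237–267.

[8] K. Heeger, D. Hermelin and D. Shabtay, Approximate total weighted completion time with convex controllable processing times, arXiv:2607.22133 (2026).

[9] H. Hoogeveen and G.J. Woeginger, Some comments on sequencing with controllable processing times, Computing 68 (2002), 181–192.

[10] A. Janiak, M.Y. Kovalyov, W. Kubiak and F. Werner, A FPTAS for minimizing positive half-product, extended abstract. See also: Positive half-products and scheduling with controllable processing times, European Journal of Operational Research 165 (2005), 416–422.

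[11] H. Kellerer and V. Strusevich, Fast approximation schemes for Boolean programming and scheduling problems related to positive convex half-product, European Journal of Operational Research 228 (2013), 24–32.

[12] P. Rosenstiehl and R.E. Tarjan, Rectilinear planar layouts and bipolar orientations of planar graphs, Discrete and Computational Geometry 1 (1986), 343–353.

[13] D. Shabtay and G. Steiner, A survey of scheduling with controllable processing times, Discrete Applied Mathematics 155 (2007), 1643–1666.

[14] M. Skutella, Convex quadratic and semidefinite programming relaxations in scheduling, Journal of the ACM 48 (2001), 206–242.

[15] W.E. Smith, Various optimizers for single-stage production, Naval Research Logistics Quarterly 3 (1956), 59–66.

[16] R. Tamassia and I.G. Tollis, A unified approach to visibility representations of planar graphs, Discrete and Computational Geometry 1 (1986), 321–341.

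[17] R.G. Vickson, Choosing the job sequence and processing times to minimize total processing plus flow cost on a single machine, Operations Research 28 (1980), 1155–1167.

[18] R.G. Vickson, Two single machine sequencing problems involving controllable job processing times, AIIE Transactions 12 (1980), 258–262.

[19] G. Wan, B.P.-C. Yen and C.-L. Li, Single machine scheduling to minimize total compression plus weighted flow cost is NP-hard, Information Processing Letters 79 (2001), 273–280.
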